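\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Lower Bounds and Average-Case Complexity Certification for a
Distributed Augmented Lagrangian Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee, Chatzipanagiotis and Zavlanos give an explicit number of iterations, of
order $1/\epsilon$, after which the Accelerated Distributed Augmented
Lagrangian (ADAL) method is claimed to be within $\epsilon$ of the optimal
cost. The number is computed from Lipschitz constants, diameters and singular
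values. We show that the multiplier bound behind it is false, and that no
method based on local minimizations has a finite certificate in these
quantities. We then determine what can be certified when the right-hand side
depends linearly on a parameter drawn uniformly from a convex set of feasible
values around a strictly feasible one. With the best constant penalty, ADAL
needs $\Theta(\epsilon^{-3/2})$ iterations, in the worst case over problems,
to reach a mean absolute cost error $\epsilon$. A penalty chosen from two pilot
runs reduces this to $O(1/\epsilon)$, and a constant penalty gives accuracy
$\epsilon$ with probability $1-\beta$ in $O(1/(\beta\epsilon))$ iterations. If
each constraint couples a bounded number of agents, the last two bounds are
optimal among all local minimization methods. For stabilizable
linear-quadratic model predictive control, the mean error of the ergodic
average is $O(k^{-2/3}\log k)$ uniformly in the horizon, and a plant with three
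states shows that no constant penalty improves this exponent.
\end{abstract}

\begin{IEEEkeywords}
Augmented Lagrangian methods, lower complexity bounds, average-case analysis,
distributed model predictive control.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{n} optimization method that runs inside a feedback loop has to
stop at a deadline. One therefore wants a \emph{certificate}: a number of
iterations, known in advance, that yields a prescribed accuracy. In model
predictive control (MPC) the same problem is solved many times with a
right-hand side that depends on the measured state, so the certificate has to
cover a whole family of problems \cite{Richter,Patrinos,Nedelcu}.

The Accelerated Distributed Augmented Lagrangian (ADAL) method \cite{CDZ}
applies to convex problems in which $N$ agents are coupled by linear
constraints $A\bx=b$. Lee, Chatzipanagiotis and Zavlanos \cite{LCZ} proved that
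its absolute cost error and its infeasibility are $O(1/k)$, with constants that
involve an optimal multiplier $\lambda^*$. To obtain a certificate they state
the bound
\begin{equation}\label{claim}
\|\lambda^*\|\le \sqrt N\,G/\tilde\sigma_{\min}(A),
\end{equation}
where $G$ is a Lipschitz constant of the local costs and $\tilde\sigma_{\min}$
is the least nonzero singular value \cite[Theorem 3]{LCZ}. From it they derive
a penalty parameter and an explicit $O(1/\epsilon)$ iteration count
\cite[Proposition 2]{LCZ}. We ask how much of this certificate can be achieved,
by ADAL or by any other distributed method.

Other certificates bound the multiplier by means of a strictly feasible point
\cite{NO,Nedelcu}, or by an offline computation \cite{Patrinos}. Bounds of the
first kind diverge at the boundary of the feasible parameter set, and exact
offline verification of first-order methods is NP-hard in general \cite{RS}.
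Horizon-independent spectral bounds for MPC are given in \cite{MKC}, which
notes that a corresponding multiplier bound is not known. Probabilistic
certificates can be computed from sampled instances \cite{SS}. Without
multipliers, penalty methods bring the infeasibility and the excess of the cost
over the optimum below $\epsilon$ in $O(\epsilon^{-3/2})$ steps \cite{NPG}; the
balance of two terms in our Theorem~\ref{thm:upper} is of the same kind. Lower
bounds of order $1/k$ are known for linearly constrained problems in terms of
$\|\lambda^*\|$ \cite{OX}, and for sums of Lipschitz functions with proximal
oracles \cite{WS}. To our knowledge, matching bounds over a distribution of
right-hand sides, with no multiplier bound assumed, have not been given.

Our results are as follows. In items 2)--4), $b$ depends linearly on a
parameter that is uniform on a $d$-dimensional convex set of feasible values.
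This set surrounds a strictly feasible value and may reach the boundary of
feasibility.

\noindent 1) The bound \eqref{claim} is false, and the certificate cannot be
repaired by changing the algorithm. For every $k$, every method that uses $k$
rounds of local minimizations makes a constant error on some problem whose
Lipschitz constant, diameter and singular values are of order one
(Corollary~\ref{cor:none}). The dimension of that problem grows with $k$.
Theorems 1 and 2 and Proposition 1 of \cite{LCZ} are not affected.

\noindent 2) A bound similar to \eqref{claim} holds in the mean, with the sharp
constant $d+1$ (Theorem~\ref{thm:mult}). This does not restore the rate $1/k$.
With the best constant penalty, the mean absolute cost error of ADAL is
$\Theta(k^{-2/3})$ in the worst case over problems (Theorems~\ref{thm:upper}
and~\ref{thm:lower}). For $d=1$ the lower bound comes from a linear program
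with four variables. It holds even if the penalty is tuned to that program and
the iterates are averaged with hindsight.

\noindent 3) The exponent $2/3$ also governs linear-quadratic MPC. Up to
logarithms, the ergodic average attains it for every stabilizable plant,
uniformly in the horizon. For one fixed plant and horizons at least logarithmic
in $k$, no constant penalty gives a larger exponent (Theorem~\ref{thm:mpc}).

\noindent 4) Every local minimization method needs $\Omega(1/(\beta\epsilon))$
rounds to reach accuracy $\epsilon$ with probability $1-\beta$, and
$\Omega(1/\epsilon)$ rounds to reach mean error $\epsilon$
(Theorem~\ref{thm:all}). If each constraint couples a bounded number of agents,
ADAL attains the first bound with a constant penalty. It attains the second
with a penalty chosen from two pilot runs, which use knowledge of the parameter
set (Propositions~\ref{prop:prob} and~\ref{prop:pilot}).

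\section{Accelerated Distributed AL}

We consider the family of problems
\begin{equation}\label{P}
V(b)=\min\Big\{F(\bx)=\sum_{i=1}^N f_i(\bx_i)\ :\
A\bx=\sum_{i=1}^N A_i\bx_i=b,\ \ \bx\in\X=\X_1\times\dots\times\X_N\Big\},
\end{equation}
where $f_i:\R^{n_i}\to\R$ is convex, $\X_i$ is convex and compact, and
$b\in\R^m$. Let $q$ be the largest number of agents that appear in one row of
$A$. We write $r(\bx)=A\bx-b$ and $[a]_+=\max\{a,0\}$. All norms are Euclidean.

\subsection{Preliminaries: Value Function and Multipliers}

The function $V$ is convex on $A\X$, and the optimal multipliers of \eqref{P}
are the negatives of its subgradients at $b$. They exist whenever $b$ is
interior to $A\X$, and we then denote their largest norm by $\Lambda(b)$. Since
$F(\bx)\ge V(A\bx)$,
\begin{equation}\label{saddle}
V(b)-F(\bx)\le\Lambda(b)\,\|r(\bx)\|\qquad\text{for all }\bx\in\X.
\end{equation}

\subsection{The ADAL Algorithm}

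Given a penalty $\rho>0$ and a stepsize $\tau\in(0,1/q)$, ADAL sets
$\pi^k=\lambda^k+\rho\,r(\bx^k)$ and computes
\begin{align}
\hx_i^k&\in\argmin_{\bx_i\in\X_i}\ f_i(\bx_i)+\la\pi^k,A_i\bx_i\ra
+\frac\rho2\|A_i(\bx_i-\bx_i^k)\|^2,\label{local}\\
\bx^{k+1}&=\bx^k+\tau(\hx^k-\bx^k),\qquad
\lambda^{k+1}=\lambda^k+\rho\tau\,r(\bx^{k+1}).\label{update}
\end{align}
The objective in \eqref{local} differs by a constant from the local augmented
Lagrangian of \cite{CDZ,LCZ}. Ties are broken by taking the minimizer of least
norm. We use the notation
\[
\bar\lambda^k=\lambda^k+\rho(1-\tau)r(\bx^k),\qquad
\tx^k=\frac1k\sum_{p=0}^{k-1}\hx^p,\qquad T=\tau k .
\]
As in the certificates of \cite{LCZ}, the method is initialized so that
$\bar\lambda^0=0$. We call a penalty \emph{constant} if it is the same for all
iterations and all right-hand sides. It may depend on the other problem data
and on the total number of iterations.

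\subsection{A Motivating Example: Distributed MPC}\label{sec:mpc}

Let $x(t+1)=\Phi x(t)+\Gamma u(t)$ be a stabilizable plant with $d$ states,
whose states and inputs are divided among $N$ subsystems. Given $x(0)=\xi$ and
a horizon $H$, the controller minimizes
\[
\frac12\sum_{t=0}^{H-1}\big(x(t+1)^\top Q\,x(t+1)+u(t)^\top W u(t)\big)
\]
subject to the dynamics and to $x(t+1)\in\mathbb X$, $u(t)\in\mathbb U$. Here
$Q$ and $W$ are block diagonal and positive definite. The sets $\mathbb X$ and
$\mathbb U$ are products of convex compact sets, and have the origin in their
interiors. This is problem \eqref{P} with $\bx=(u(0),x(1),\dots,u(H-1),x(H))$
and $b=(\Phi\xi,0,\dots,0)$.

Choose $K$ so that $\Phi_K=\Phi+\Gamma K$ is Schur stable. For an arbitrary
right-hand side $b$, the inputs $u(0)=0$ and $u(t)=Kx(t)$, $t\ge1$, give a
state sequence of norm at most $\|b\|\sum_{j\ge0}\|\Phi_K^j\|$. Hence there is
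$\gamma>0$, independent of $H$, such that
\begin{equation}\label{mpcball}
\|b\|\le\gamma\quad\Longrightarrow\quad b\in A\X\ \text{ and }\ V(b)\le1 .
\end{equation}

\section{Rate of Convergence}

The example suggests the following assumptions.
\begin{itemize}
\item[(A1)] The numbers $\Delta,R>0$ satisfy $\max_\X F-\min_\X F\le\Delta$ and
$\sum_i\|A_i(\bx_i-\bx_i^0)\|^2\le R^2$ for all $\bx\in\X$.
\item[(A2)] The set $A\X$ contains the closed ball of radius $\gamma>0$ about
the origin of $\R^m$.
\item[(A3)] We have $b=E\xi$, where $E$ is a matrix and $\xi$ is uniformly
distributed on a compact convex set $\Xi\subset\R^d$, with
$0\in\operatorname{int}\Xi$ and $E\Xi\subseteq A\X$.
\end{itemize}
Assumption (A2) asks for strict feasibility at a single nominal right-hand
side, which we have translated to the origin. By rescaling the cost and the
constraints one can arrange $\Delta=\gamma=1$.

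Write $\xi=s\omega$ with $s\in[0,1]$ and $\omega\in\partial\Xi$, and call
$\delta=1-s$ the \emph{margin} of $\xi$. The variable $s$ is independent of
$\omega$ and has density $ds^{d-1}\le d$. When $\delta>0$, the point $b$ is
interior to $A\X$, so multipliers exist almost surely. We set
\begin{equation}\label{notation}
\bar\Lambda=\frac{(d+1)\Delta}{\gamma},\qquad
\kappa=\frac{(d+1)R}{\gamma},\qquad \eta=\frac{\kappa}{T},\qquad
e(\bx)=\frac{|F(\bx)-V(b)|}{\Delta}.
\end{equation}
Thus $\kappa$ is a condition number, and $e(\bx)\le1$ is the relative cost
error of $\bx\in\X$.

\subsection{Lemmas}

The first lemma extends \cite[Lemma 2]{LCZ} to comparison points that need not
be feasible. It is proved in Appendix~\ref{app:lem}.

\begin{lem}\label{lem:step}
Let $\bx'\in\X$ and $\lambda\in\R^m$, and put
$\phi^p=\rho\sum_i\|A_i(\bx_i^p-\bx_i')\|^2+\|\bar\lambda^p-\lambda\|^2/\rho$.
Then
\[
F(\hx^p)-F(\bx')+\la\lambda,r(\hx^p)\ra
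\le\frac{\phi^p-\phi^{p+1}}{2\tau}+\la\pi^p,r(\bx')\ra .
\]
\end{lem}

For $b\in A\X$, let $\bx^*$ be the solution of \eqref{P} of least norm, and let
$R_b^2=\sum_i\|A_i(\bx_i^*-\bx_i^0)\|^2\le R^2$. Part (a) of the next lemma is
essentially \cite[Theorem 2]{LCZ}. Part (b) is our tool for lower bounds. It
shows that the cost of the output cannot follow $V$ where $V$ is much steeper
than $M$.

\begin{lem}\label{lem:run}
Run ADAL for $k$ iterations with $b$ interior to $A\X$.

(a) We have
\begin{gather}
F(\tx^k)-V(b)+\frac{\rho T}2\|r(\tx^k)\|^2\le\frac{\rho R_b^2}{2T},\label{one}\\
|F(\tx^k)-V(b)|\le\frac{\rho R_b^2}{2T}+\frac{2\Lambda(b)^2}{\rho T},\qquad
\|r(\tx^k)\|\le\frac{R_b}T+\frac{2\Lambda(b)}{\rho T}.\label{two}
\end{gather}

(b) Let $M^2=2\rho^2R_b^2+4\rho T\,(V(b)-\min_\X F)$. Then $\|\pi^p\|\le M$ for
all $p\le k$, and for every $b'\in A\X$,
\begin{equation}\label{blind}
F(\tx^k)\le V(b')+\frac{\rho R_{b'}^2}{2T}+M\|b-b'\| .
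\end{equation}
\end{lem}

\begin{IEEEproof}
(a) Average Lemma~\ref{lem:step} over $p<k$ with $\bx'=\bx^*$ and
$\lambda=\rho T\,r(\tx^k)$. Convexity of $F$ gives \eqref{one}. Put
$a=\|r(\tx^k)\|$. By \eqref{saddle} and \eqref{one},
$a^2\le R_b^2/T^2+2\Lambda(b)a/(\rho T)$, which gives the second bound in
\eqref{two}. Adding twice \eqref{saddle} to \eqref{one} yields
\[
V(b)-F(\tx^k)\le\frac{\rho R_b^2}{2T}+2\Lambda(b)a-\frac{\rho T}2a^2
\le\frac{\rho R_b^2}{2T}+\frac{2\Lambda(b)^2}{\rho T}.
\]
Together with \eqref{one}, this is the first bound.

(b) Take $\bx'=\bx^*$ and $\lambda=0$, and sum over the first $p$ iterations.
This gives $\phi^p\le\rho R_b^2+2T(V(b)-\min_\X F)$. We have
$\pi^p=\bar\lambda^p+\rho\tau r(\bx^p)$,
$\|r(\bx^p)\|^2\le q\sum_i\|A_i(\bx_i^p-\bx_i^*)\|^2$ and $\tau^2q\le1$. Hence
$\|\pi^p\|^2\le2\rho\phi^p\le M^2$. For \eqref{blind}, average
Lemma~\ref{lem:step} with $\lambda=0$ and with $\bx'$ the least-norm solution
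for $b'$.
\end{IEEEproof}

The last lemma refines the usual strict feasibility estimate \cite{NO}. It
bounds the whole multiplier by the slope of $V$ along a single ray.

\begin{lem}\label{lem:ray}
Assume (A1)--(A3). Fix $\omega\in\partial\Xi$ and let $v(s)=V(sE\omega)$. For
$0\le s<s'\le1$ and $b=sE\omega$,
\begin{equation}\label{ray}
\gamma\Lambda(b)\le\sup_{\|b'\|\le\gamma}V(b')-v(s)
+s\,\frac{[v(s')-v(s)]_+}{s'-s}.
\end{equation}
In particular, $\Lambda(b)\le\Delta/(\gamma\delta)$.
\end{lem}

\begin{IEEEproof}
Let $g\in\partial V(b)$. Maximizing $V(b')\ge v(s)+\la g,b'-b\ra$ over
$\|b'\|\le\gamma$ gives
$\gamma\|g\|\le\sup_{\|b'\|\le\gamma}V(b')-v(s)+s\la g,E\omega\ra$. Also
$(s'-s)\la g,E\omega\ra\le v(s')-v(s)$. This proves \eqref{ray}. For $s'=1$ its
right-hand side is at most $\Delta+s\Delta/\delta=\Delta/\delta$.
\end{IEEEproof}

\subsection{Primal Optimality and Feasibility in the Mean}

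The bound $\Delta/(\gamma\delta)$ has infinite mean. The multiplier itself has
finite mean, because a bounded convex function has an integrable derivative.

\begin{thm}\label{thm:mult}
Under (A1)--(A3), $\E\,\Lambda(b)\le\bar\Lambda=(d+1)\Delta/\gamma$. For every
$d$ the constant $d+1$ is best possible, even among problems whose multiplier
is almost surely unique.
\end{thm}

\begin{IEEEproof}
Letting $s'\downarrow s$ in \eqref{ray} gives
$\gamma\Lambda(b)\le\Delta+[v'(s)]_+$, where $v'$ is the right derivative.
Since $v$ is convex with values in an interval of length $\Delta$, we have
$\int_0^1[v']_+\le\Delta$. Given $\omega$, the density of $s$ is at most $d$,
and the bound follows.

For sharpness, let $\theta\in(0,1)$. Take one agent with variables
$(y,z,w)\in\R^d\times\R\times\R$, cost $w$, and local constraints
\[
0\le w\le1,\qquad\|y\|\le1-\theta+\theta w,\qquad-1\le z\le(1+\theta)w-\theta .
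\]
The coupling constraint is $(y,z)=(\xi,0)$, and $\Xi$ is the unit ball. Then
$\Delta=\gamma=1$ and
\[
V(y,z)=\max\Big\{0,\ \frac{\|y\|-1+\theta}{\theta},\
\frac{z+\theta}{1+\theta}\Big\}.
\]
The multiplier is unique and has norm $1/(1+\theta)$ if $\|\xi\|<1/(1+\theta)$.
It is unique and has norm $1/\theta$ if $1/(1+\theta)<\|\xi\|<1$. Its mean norm
is $(1+\theta)^{-d-1}+(1-(1+\theta)^{-d})/\theta$, which tends to $d+1$ as
$\theta\to0$.
\end{IEEEproof}

In this example $N=G=\tilde\sigma_{\min}(A)=1$, so it disproves \eqref{claim}.
The proof in \cite{LCZ} bounds the distance between two solutions by the
distance between their right-hand sides divided by $\tilde\sigma_{\min}(A)$.
That step ignores the component of the difference in $\ker A$.

To compare Theorem~\ref{thm:mult} with \eqref{claim}, suppose that $A$ has full
row rank, and that $\X$ has diameter $D_\X$ and contains a ball of radius
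$\gamma_\X$ centered in $\ker A$. We may then take $\Delta=\sqrt NGD_\X$ and
$\gamma=\tilde\sigma_{\min}(A)\gamma_\X$. Thus \eqref{claim} holds in the mean
up to the factor $(d+1)D_\X/\gamma_\X$.

From now on, write $\rho=\mu\bar\Lambda/R$ and $L=\Lambda(b)/\bar\Lambda$, so
that $\E L\le1$. In this notation \eqref{two} gives
\begin{equation}\label{scaled}
e(\tx^k)\le\frac{\eta\mu}2+\frac{2\eta L^2}{\mu},\qquad
\|r(\tx^k)\|\le\frac RT\Big(1+\frac{2L}\mu\Big).
\end{equation}

\begin{thm}\label{thm:upper}
Assume (A1)--(A3). Every constant penalty satisfies
$\E\,e(\tx^k)\le\eta\mu/2+\sqrt{2\eta/\mu}$. If $\eta\le1$ and
$\mu=\eta^{-1/3}$, then
\[
\E\,e(\tx^k)\le2\Big(\frac{\kappa}{\tau k}\Big)^{2/3},\qquad
\E\,\|r(\tx^k)\|\le\frac{3R}{\tau k}.
\]
\end{thm}

\begin{IEEEproof}
Since $e\le1$, the term $2\eta L^2/\mu$ in \eqref{scaled} may be replaced by
$\min\{1,2\eta L^2/\mu\}\le L\sqrt{2\eta/\mu}$. Now take expectations and use
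$\E L\le1$.
\end{IEEEproof}

\subsection{Lower Bounds for Constant Penalties}

The cost bound of Theorem~\ref{thm:upper} is tight in all of its parameters.
Let $\mathcal H_k$ be the convex hull of $\bx^0,\hx^0,\dots,\hx^{k-1}$. It
contains $\bx^p$ and $\tx^p$ for every $p\le k$.

\begin{thm}\label{thm:lower}
Let $\Delta=\gamma=1$, $d\ge1$, $R\ge4$ and $\tau\in(0,1/2)$, and let $k$ be
such that $\eta\le1/3$. There is a problem with $N=q=2$, linear costs and
$\bx^0=0$ that satisfies (A1)--(A3) and on which every constant penalty gives
\[
\E\min_{\bx\in\mathcal H_k}e(\bx)\ge
\frac1{512}\Big(\frac{\kappa}{\tau k}\Big)^{2/3}.
\]
For $d=1$ it is a linear program with four variables.
\end{thm}

\begin{IEEEproof}
Put $h=\eta^{2/3}/8\le1/16$ and $\theta=h/(d+1)$. Agent 1 owns
$(y,w,z_1)\in\R^d\times\R\times\R$ and agent 2 owns $z_2\in\R$. The cost and
the local constraints are
\[
F=\frac w2+h\Big(1+\frac{z_1-z_2}R\Big),\qquad
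0\le w\le1,\quad\|y\|\le1-\theta+\theta w,\quad|z_1|,|z_2|\le\frac R2 .
\]
The coupling constraints are $y=\xi$ and $z_1+z_2=0$, and $\Xi$ is the unit
ball. Since $0\le F\le1$ and $1+R^2/2\le R^2$, (A1) holds. The set $A\X$ is the
product of the unit ball and $[-R,R]$, so (A2) and (A3) hold. The optimal value
is $V=[\|\xi\|-1+\theta]_+/(2\theta)\le1/2$.

Let $\rho_0=8Th/R^2$. From $T=(d+1)R/\eta$ we get
\[
T\ge1,\qquad\rho_0R^2\le T/2,\qquad\theta\sqrt{\rho_0T}=1/8 .
\]

\emph{Case $\rho\ge\rho_0$.} By symmetry and induction, $z_2^p=-z_1^p$ and
$\hat z_2^p=-\hat z_1^p$, and the multiplier of the last constraint stays zero.
Thus $\hat z_1^p\ge z_1^p-h/(\rho R)$. For $p<k$ it follows that
\[
\hat z_1^p\ge-\frac{(1+\tau p)h}{\rho R}\ge-\frac{2Th}{\rho_0R}=-\frac R4 .
\]
Hence $F\ge h/2$ on $\mathcal H_k$. On the other hand, $V=0$ with probability
$(1-\theta)^d\ge1/2$. The mean error is at least $h/4$.

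\emph{Case $\rho<\rho_0$.} Lemma~\ref{lem:run}(b) gives
$\|\pi^p\|\le\sqrt{3\rho T}$, and we have $\rho\le T/32$. On the unit ball, the
gradient with respect to $y$ of the objective in \eqref{local} therefore has
norm at most
\[
\sqrt{3\rho T}+2\rho\le3\sqrt{\rho T}\le\frac3{8\theta}.
\]
Suppose that $\hat w^p>0$. Setting $w=0$ and projecting $\hat y^p$ onto the
ball of radius $1-\theta$ moves $y$ by at most $\theta\hat w^p$. This changes
the objective by at most $(3/8-1/2)\hat w^p<0$, a contradiction. Hence $w=0$
and $F\le2h\le1/8$ on $\mathcal H_k$. But $V\ge1/4$ when
$\|\xi\|\ge1-\theta/2$, and this event has probability
$1-(1-\theta/2)^d\ge d\theta/4\ge h/8$. The mean error is at least
$h/64=\eta^{2/3}/512$.
\end{IEEEproof}

Thus, for small $\epsilon$, the best constant penalty needs
$\Theta(\kappa\tau^{-1}\epsilon^{-3/2})$ iterations to guarantee mean error
$\epsilon$. The two penalties proposed in \cite{LCZ} are slower. Take $h=0$ and
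$\theta=1/(8\sqrt T)$ in the same construction. Both penalties are then at most
$1$, and for large $T$ the argument of the second case gives a mean error of at
least $d/(128\sqrt T)$.

The coefficients in Theorem~\ref{thm:lower} depend on $k$. In MPC a fixed
unstable mode produces steep parts of $V$ at every scale, so one plant suffices
for all $k$. Consider the three subsystems
\begin{equation}\label{plant}
x_1(t+1)=2x_1(t)+u_1(t),\qquad x_2(t+1)=2x_3(t)-u_3(t),\qquad x_3(t+1)=0,
\end{equation}
where each variable belongs to the subsystem named by its index. All variables
lie in $[-1,1]$, and $Q=I$, $W=\operatorname{diag}(1,4)$. The plant is
stabilizable and has $q=2$. Every initial state in $[-1,1]^3$ is feasible, as
the inputs $u_1=-x_1$, $u_3=x_3$ show.

\begin{thm}\label{thm:mpc}
Apply ADAL with $\bx^0=0$ to the MPC problem of Section~\ref{sec:mpc}, with the
initial state distributed as in (A3).

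(a) For every plant there is a constant $C$, independent of $H$, $\Xi$, $\tau$
and $k$, such that for $T\ge3$ and $\rho=T^{1/3}\ln T$,
\[
\E\,|F(\tx^k)-V(b)|+\E\,\|r(\tx^k)\|\le C\,T^{-2/3}\ln T .
\]

(b) For the plant \eqref{plant} with $\Xi=[-1,1]^3$ there are $c,T_0>0$ such
that, whenever $T\ge T_0$ and $H\ge\log_2T$, every constant penalty gives
\[
\E\,|F(\tx^k)-V(b)|\ge c\,T^{-2/3}(\ln T)^{-1/2}.
\]
\end{thm}

The proof is given in Appendix~\ref{app:mpc}.

\section{Certification of Complexity}

We now allow a much larger class of algorithms. A \emph{local minimization
method} knows $A$, $E$, $\Xi$, $\xi$, $\bx^0$, the costs $f_i$, and the
constants $\Delta,R,\gamma$. In each round it sends a convex function
$\varphi_i:\R^{n_i}\to\R$ to every agent and receives the least-norm minimizer
of $f_i+\varphi_i$ over $\X_i$. Between rounds it may use random bits and any
measurable centralized computation. At the end it outputs a number $\hat V$,
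for instance the cost of a proposed solution, which need not be feasible. The
class contains ADAL with any adaptive choice of parameters, dual decomposition,
and methods that access the $\X_i$ through projections.

The proof below uses a randomly rotated chain whose links alternate between two
agents, a device taken from \cite{AS,WS}. Here the chain hides a small
displacement of the boundary of $A\X$, and a steep value function amplifies
that displacement.

\begin{thm}\label{thm:all}
Let $\Delta=\gamma=1$, $d\ge1$, $R\ge4$, $k\ge1$ and $0<\beta\le1/20$. For
every local minimization method with $k$ rounds there is a problem with $N=q=2$
that satisfies (A1)--(A3) and on which
\[
\Pr\Big(|\hat V-V(b)|\ge
\min\Big\{\frac18,\ \frac{\kappa}{320\,\beta k}\Big\}\Big)\ge\beta .
\]
The probability is over $\xi$ and the random bits of the method.
\end{thm}

\begin{IEEEproof}
\emph{Construction.} Put
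\[
\theta=\frac{5\beta}d\le\frac14,\qquad g=\min\Big\{\frac R{2k},\,2\theta\Big\},
\qquad\alpha=g\sqrt k,\qquad\nu=\frac{\alpha}{2(k+1)} .
\]
Let $v_1,\dots,v_k$ be a uniformly random orthonormal family in $\R^n$, where
$n$ is chosen below. For $z\in\R^n$ write $z(j)=\la v_j,z\ra$ if $1\le j\le k$,
and set $z(0)=\alpha$ and $z(k+1)=0$. Define the links
\[
\ell_j(z)=k^{-1/2}\,[z(j)-z(j+1)-\nu]_+,\qquad j=0,\dots,k .
\]
Problem $P_1$ uses all links, and problem $P_0$ omits $\ell_k$. In either
problem, let $\psi_1$ be the sum of the even links and $\psi_2$ the sum of the
odd links. The local sets are
\begin{align*}
\X_1&=\{(y_1,z_1,w):\ \|y_1\|+\psi_1(z_1)\le1+4\theta w,\ \ \|z_1\|\le R/2,\ \
0\le w\le1\},\\
\X_2&=\{(y_2,z_2):\ \|y_2\|+\psi_2(z_2)\le1,\ \ \|z_2\|\le R/2\}.
\end{align*}
The cost is $w$, the coupling constraints are $y_1+y_2=\xi$ and $z_1-z_2=0$,
and $\bx^0=0$. The set $\Xi$ is the ball of radius $2+2\theta$ in $\R^d$.

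Assumption (A1) holds because $\sum_i\|A_i\bx_i\|^2\le5+R^2/2\le R^2$. Next,
$\psi_1(0)\le g\le2\theta$. The odd links involve disjoint pairs of
coordinates, so $\psi_2(z)\le k^{-1/2}\sum_{j=1}^k|z(j)|\le\|z\|$. Any
right-hand side $(y,z)$ of norm at most one is therefore attained by
$(y,0,1)\in\X_1$ and $(0,-z)\in\X_2$, which is (A2). With $z_1=z_2=0$ and
$w=1$, all $\|y_1\|\le1+2\theta$ and $\|y_2\|\le1$ are allowed, which gives
(A3).

\emph{The optimal values differ.} Let $2\le\|\xi\|\le2+2\theta$. The point
$z=\alpha\sum_jv_j$ has norm $gk\le R/2$, and all links of $P_0$ vanish there.
So the optimal value of $P_0$ is at most $(\|\xi\|-2)/(4\theta)$. In $P_1$,
telescoping gives
\[
\psi_1(z)+\psi_2(z)\ge k^{-1/2}\big(\alpha-(k+1)\nu\big)=g/2
\qquad\text{for every }z.
\]
Adding the two local constraints shows that the optimal value of $P_1$ is at
least $(\|\xi\|-2+g/2)/(4\theta)$. The two values differ by at least
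$g/(8\theta)$.

\emph{The method cannot tell the problems apart.} Fix $\xi$ and the random
bits. Consider a simulated run in which, in round $p=1,\dots,k$, the agents
answer after deleting all links of index $j\ge p$. By induction, the queries of
round $p$ depend only on $v_1,\dots,v_{p-1}$.

Suppose that the link $\ell_j$, with $j\ge p$, belongs to agent $i$. The links
that this agent keeps in round $p$ have index at most $j-2$. Its answer $z_i$
thus depends only on $v_1,\dots,v_{j-1}$. Given these vectors, each later
vector is uniform on the unit sphere of a subspace of dimension at least $n-k$.
Hence $z_i(j)^2$ and $z_i(j+1)^2$ have mean at most $R^2/(4(n-k))$. The link
vanishes unless $|z_i(j)|$ or $|z_i(j+1)|$ exceeds $\nu/2$, so
\[
\Pr\big(\ell_j(z_i)>0\big)\le\frac{2R^2}{\nu^2(n-k)} .
\]
There are at most $k^2$ pairs $(p,j)$. Take $n\ge k+4k^2R^2/\nu^2$. Then, with
probability at least $1/2$, every deleted link vanishes at the corresponding
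answer.

On this event each simulated answer lies in $\X_i$, for both problems, and it
is the least-norm minimizer over a set containing $\X_i$. It is therefore the
true answer to the same query. By induction the runs on $P_0$ and $P_1$ coincide
with the simulated run, and they produce the same $\hat V$.

\emph{Conclusion.} Choose $P_0$ or $P_1$ by a fair coin. For each $\xi\in\Xi$
with $\|\xi\|\ge2$, with probability at least $1/4$ the error is at least
\[
\frac g{16\theta}=\min\Big\{\frac{dR}{160\beta k},\frac18\Big\}
\ge\min\Big\{\frac{\kappa}{320\beta k},\frac18\Big\}.
\]
Moreover, $\Pr(\|\xi\|\ge2)=1-(1+\theta)^{-d}\ge5\beta/(1+5\beta)\ge4\beta$. By
averaging, some fixed outcome of the coin and of $v_1,\dots,v_k$ has the stated
property.
\end{IEEEproof}

\begin{cor}\label{cor:none}
For every $k$ and every local minimization method with $k$ rounds, there is a
problem \eqref{P}, with a fixed $b$ interior to $A\X$, on which
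$|\hat V-V(b)|\ge1/8$ with probability at least $1/4$. This problem has $N=2$,
$G=1$ and $D_\X\le8$, and all singular values of $A$ equal $\sqrt2$.
\end{cor}

\begin{IEEEproof}
In the preceding proof take $d=1$, $R=4$ and $\beta=1/(20k)$. Fix
$\xi=2+\theta$ before averaging over the coin and the vectors $v_j$. We have
$AA^\top=2I$. The variables $y_1,z_1,w,y_2,z_2$ range over sets of diameter at
most $4,4,1,2,4$, so $D_\X^2\le53$.
\end{IEEEproof}

A certificate in terms of these quantities must therefore give up some
right-hand sides. The next two propositions show that the trade-off in
Theorem~\ref{thm:all} is attained.

\begin{prop}\label{prop:prob}
Assume (A1)--(A3), and let $\epsilon,\beta\in(0,1)$. With
\[
\rho=\frac{2\bar\Lambda}{\beta R},\qquad
k=\Big\lceil\frac{2\kappa}{\tau\beta\epsilon}\Big\rceil,
\]
ADAL satisfies $e(\tx^k)\le\epsilon$ and $\|r(\tx^k)\|\le\gamma\epsilon$ with
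probability at least $1-\beta$.
\end{prop}

\begin{IEEEproof}
By Markov's inequality, $L\le1/\beta$ with probability at least $1-\beta$. On
this event, \eqref{scaled} with $\mu=2/\beta$ gives
$e(\tx^k)\le2\eta/\beta\le\epsilon$ and $\|r(\tx^k)\|\le2R/T\le\gamma\epsilon$.
\end{IEEEproof}

For the mean error, Theorem~\ref{thm:lower} shows that a constant penalty does
not suffice. Lemma~\ref{lem:ray} gives the computable bound
\[
L\le S:=\frac1{(d+1)\delta},
\]
but $\E S=\infty$. We use it only to measure the slope in \eqref{ray}. Given
$\xi=s\omega$, perform the following steps, with $k$ iterations in each run.
\begin{enumerate}
\item Run ADAL with $\mu=4S$ on $b=sE\omega$ and on $b'=\frac{1+s}2E\omega$.
Let $\hat F$ and $\hat F'$ be the costs of the two ergodic averages.
\item Set $\hat L=\frac1{d+1}+2S\big([\hat F'-\hat F]_+/\Delta+8\eta S\big)$.
\item Run ADAL with $\mu=1+2\hat L$ on $b$, and return its ergodic average
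$\tx$.
\end{enumerate}
In addition to the ADAL iterations, this procedure needs the margin of $\xi$
and two network-wide sums of scalars.

\begin{prop}\label{prop:pilot}
Under (A1)--(A3), these $3k$ iterations give
\[
\E\,e(\tx)\le\frac{134\,\kappa}{\tau k},\qquad
\|r(\tx)\|\le\frac{2R}{\tau k}\quad\text{almost surely}.
\]
\end{prop}

\begin{IEEEproof}
The margins for $b$ and $b'$ are at least $\delta/2$, so both have $L\le2S$. By
\eqref{scaled}, each pilot run has relative error at most $4\eta S$. Let
$\sigma=2[V(b')-V(b)]_+/(\delta\Delta)$. Lemma~\ref{lem:ray} with $s'=(1+s)/2$
and the definition of $\hat L$ give
\[
L\le\frac{1+\sigma}{d+1}\le\hat L\le\frac{1+\sigma}{d+1}+32\eta S^2 .
\]
By convexity, $\sigma\le[v'((1+s)/2)]_+/\Delta$. Integrating over $s$ gives
$\E\sigma\le2d$. The density of $\delta$ is at most $d$, so $\Pr(S>a)\le1/a$
for all $a>0$. Hence $\E\min\{S,1/\eta\}^2\le2/\eta$, and
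\[
\E\big[\hat L\,\mathbf 1_{S\le1/\eta}\big]\le2+64=66 .
\]
Since $L\le\hat L$, \eqref{scaled} gives $e(\tx)\le\eta(1/2+2\hat L)$ and
$\|r(\tx)\|\le2R/T$ for the last run. On the event $S>1/\eta$, which has
probability at most $\eta$, we use $e\le1$. Altogether
$\E\,e(\tx)\le\eta(1+1/2+132)$.
\end{IEEEproof}

These counts cannot be improved when $R\ge4\gamma$. If $\epsilon<1/8$ and
$\beta\le1/40$, Theorem~\ref{thm:all} applied with $2\beta$ shows that accuracy
$\epsilon$ with probability $1-\beta$ requires $k\ge\kappa/(640\beta\epsilon)$.
If $\epsilon<1/160$, the theorem applied with $\beta=1/20$ shows that mean
error $\epsilon$ requires $k\ge\kappa/(320\epsilon)$. For bounded $q\ge2$ and
$\tau=1/(2q)$, both propositions are therefore optimal up to constant factors,
including their dependence on $d$ and $R/\gamma$.

\section{Conclusions}

Lipschitz constants, diameters and singular values do not certify the absolute
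cost error of any local minimization method at every feasible right-hand side.
Under (A1)--(A3), certificates do exist with high probability and in the mean,
and for bounded $q$ their optimal orders are $\kappa/(\beta\epsilon)$ and
$\kappa/\epsilon$. ADAL with a constant penalty attains the first. In the mean
it needs order $\kappa\epsilon^{-3/2}$ iterations, and two pilot runs remove
this loss. We have not determined the optimal dependence on $q$ over all
methods, or the exact power of the logarithm in Theorem~\ref{thm:mpc}.

\appendices

\section{Proof of Lemma \ref{lem:step}}\label{app:lem}

Write $r=r(\bx^p)$, $\hat r=r(\hx^p)$, $a_i=A_i(\hx_i^p-\bx_i^p)$ and
$c_i=A_i(\hx_i^p-\bx_i')$. Summing the optimality conditions of \eqref{local}
over the agents gives
\[
F(\hx^p)-F(\bx')\le\la\pi^p,r(\bx')-\hat r\ra-\rho\sum_i\la a_i,c_i\ra .
\]
By \eqref{update},
$\bar\lambda^{p+1}=\lambda^p+\rho\,r(\bx^{p+1})=\bar\lambda^p+\rho\tau\hat r$.
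Expanding the squares in $\phi^{p+1}$, we find
\[
\frac{\phi^p-\phi^{p+1}}{2\tau}=-\rho\sum_i\la a_i,c_i\ra
+\rho\Big(1-\frac\tau2\Big)\sum_i\|a_i\|^2
-\la\bar\lambda^p-\lambda,\hat r\ra-\frac{\rho\tau}2\|\hat r\|^2 .
\]
Since $\pi^p=\bar\lambda^p+\rho\tau r$, the right-hand side of the lemma minus
its left-hand side is at least
\[
\rho\Big(1-\frac\tau2\Big)\sum_i\|a_i\|^2+\rho\tau\la r,\hat r\ra
-\frac{\rho\tau}2\|\hat r\|^2
\ \ge\ \rho\Big(1-\frac\tau2\Big)\sum_i\|a_i\|^2
-\frac{\rho\tau}2\|\hat r-r\|^2 .
\]
Each coordinate of $\hat r-r=\sum_ia_i$ has at most $q$ nonzero summands, so
$\|\hat r-r\|^2\le q\sum_i\|a_i\|^2$. As $\tau(1+q)\le2$, the last expression
is nonnegative. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:mpc}}\label{app:mpc}

The letters $C$ and $c$ denote positive constants that depend only on the
plant, including its costs and constraint sets. Note that $\min_\X F=0$. Also
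$R_b^2\le CV(b)$, because $\|A\|\le C$ and $F(\bx)\ge c\|\bx\|^2$.

\emph{Part (a).} Let $\ell=1+\ln(1/\delta)$. We first show that
\begin{equation}\label{log}
V(b)\le C\ell,\qquad\Lambda(b)\le C\ell/\delta .
\end{equation}
We mix a feasible trajectory with a stabilizing feedback, in the spirit of
\cite{BGW}. Let $(x^\circ,u^\circ)$ be a feasible trajectory from $\omega$. For
a constant $\zeta>0$, put $\delta_t=\min\{1,(1+\zeta)^t\delta\}$, and define
\[
y(0)=0,\qquad y(t+1)=\Phi_Ky(t)+(\delta_{t+1}-\delta_t)\,x^\circ(t+1).
\]
Then
\[
x(t)=(1-\delta_t)x^\circ(t)+y(t),\qquad u(t)=(1-\delta_t)u^\circ(t)+Ky(t)
\]
is a trajectory from $\xi=(1-\delta)\omega$. Since
$0\le\delta_{t+1}-\delta_t\le\zeta\delta_t$ and $\Phi_K$ is Schur stable,
$\|y(t)\|\le C\zeta\delta_t$. Fix $\zeta$ so small that
$y(t)\in\delta_t\mathbb X$ and $Ky(t)\in\delta_t\mathbb U$. The trajectory is
then feasible by convexity. After at most $C\ell$ steps we have $\delta_t=1$,
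and from then on the trajectory decays geometrically. This proves the first
bound in \eqref{log}. The second follows from \eqref{ray} with $s'=1-\delta/2$,
together with \eqref{mpcball} and the first bound.

By \eqref{one}, \eqref{two}, \eqref{log} and $F\ge0$,
\[
|F(\tx^k)-V(b)|\le\frac{C\rho\ell}T
+C\min\Big\{\ell,\ \frac{\ell^2}{\delta^2\rho T}\Big\},\qquad
\|r(\tx^k)\|^2\le\frac{C\ell}{T^2}+\frac{C\ell}{\rho T}.
\]
The density of $\delta$ is at most $d$, so $\E\ell\le C$. Use the first term of
the minimum for $\delta\le T^{-2/3}$ and the second term otherwise. The mean
cost error is then at most
\[
C\Big(\frac\rho T+T^{-2/3}\ln T+\frac{T^{2/3}\ln^2T}{\rho T}\Big).
\]
For $\rho=T^{1/3}\ln T$ all three terms equal $T^{-2/3}\ln T$, and the mean
residual is at most $CT^{-2/3}$.

\emph{Part (b), case $\rho\le T^{1/3}$.} The optimal value is the sum of the
value $V_1(\xi_1)$ of subsystem 1 and a term, at most $C$, that depends only on
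$\xi_3$. From $\xi_1=1-2^{-i}$, the input $u_1=-1$ reaches the origin in $i$
steps. Thus $V_1(1-2^{-i})\le i$ for all integers $i\ge0$.

Conversely, let $\xi_1\ge1-2^{-j}$ with $j\le H$. Every feasible trajectory has
$x_1(t)\ge1-2^{t-j}$ and $u_1(t)\le1-2x_1(t)\le-(1-2^{t+1-j})$. Therefore
\[
V_1(\xi_1)\ge\sum_{t=0}^{j-1}(1-2^{t+1-j})^2\ge j-4 .
\]

For a small constant $c_1$, choose the integer $j$ with
$2^{-j}\le c_1T^{-2/3}(\ln T)^{-1/2}<2^{1-j}$. For large $T$ we have
$6\le j\le\log_2T\le H$. Let $\xi_1\in[1-2^{-j},1-2^{-j-1}]$, and let $b'$ be
the right-hand side obtained by replacing $\xi_1$ with $1-2^{6-j}$. Then
$V(b')\le V(b)-2$ and $\|b-b'\|\le2^{7-j}$. By convexity $V_1(\xi_1)\le j+1$,
so $V(b)\le C\ln T$. The number $M$ of Lemma~\ref{lem:run} is thus at most
$CT^{2/3}\sqrt{\ln T}$, with $C$ independent of $c_1$. By \eqref{blind},
\[
F(\tx^k)\le V(b)-2+CT^{-2/3}\ln T+Cc_1\le V(b)-1
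\]
if $c_1$ is small and $T$ is large. These initial states have probability
$2^{-j-2}$, which proves the claim in this case.

\emph{Part (b), case $\rho>T^{1/3}$.} Consider the initial states with
$|\xi_1|,|\xi_2|\le0.8$ and $0.7\le\xi_3\le0.8$. They have constant probability
and margin at least $0.2$. By \eqref{log}, $R_b\le C$ and $\Lambda(b)\le C$. By
\eqref{two}, $\|r(\tx^p)\|\le C/(\tau p)$ for every $p\ge1$.

The variables $z_1=x_2(1)$ and $z_2=u_3(0)$ belong to different agents and have
cost $(z_1^2+4z_2^2)/2$. They occur only in the row $z_1+z_2=2\xi_3$, which
contains no other variable. Let $\pi_0^p$ be the entry of $\pi^p$ for this row,
and let $\Pi$ be the projection onto $[-1,1]$. The optimality conditions of
\eqref{local} read
\[
\hat z_1^p=\Pi\big(z_1^p-(\pi_0^p+\hat z_1^p)/\rho\big),\qquad
\hat z_2^p=\Pi\big(z_2^p-(\pi_0^p+4\hat z_2^p)/\rho\big).
\]
Hence $|\hat z_1^p-\hat z_2^p|\le|z_1^p-z_2^p|+5/\rho$. By \eqref{update} and
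induction, $|\hat z_1^p-\hat z_2^p|\le5(1+\tau p)/\rho$.

Let $k'=\lfloor T^{1/3}/(100\tau)\rfloor\le k$. For large $T$, the ergodic
averages at iteration $k'$ satisfy $|\tilde z_1^{k'}-\tilde z_2^{k'}|\le0.1$
and $\tilde z_1^{k'}+\tilde z_2^{k'}\le1.6+\|r(\tx^{k'})\|\le1.7$. So
$\tilde z_1^{k'}\le0.9$. Since $\hat z_1^p\le1$ for all $p$,
\[
1-\tilde z_1^k\ge0.1\,k'/k\ge cT^{-2/3}.
\]

The optimal solution has $z_1=1$ and $z_2=2\xi_3-1$, and the multiplier of this
row is $-4(2\xi_3-1)\le-1.6$. For an optimal multiplier $\lambda^*$, the
Lagrangian $F(\bx)+\la\lambda^*,r(\bx)\ra$ is separable in the coordinates, and
its minimum over the box $\X$ is $V(b)$. Its derivative in $z_1$ at $z_1=1$ is
at most $-0.6$. It follows that
\[
F(\tx^k)-V(b)\ge0.6\,(1-\tilde z_1^k)-\Lambda(b)\|r(\tx^k)\|
\ge cT^{-2/3}-C/T .
\]
For large $T$ this proves the claim. \hfill$\blacksquare$

\end{document}
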